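# Smooth Boosting by Filtering with Optimal Dependence on the Pseudo Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hatano's GiniBoost is a smooth boosting algorithm that selects weak hypotheses by their pseudo gain $\Delta$, a criterion based on the Gini index. Given $N$ weak hypotheses, it reaches error $\varepsilon$ in the filtering framework with $O(1/(\varepsilon\Delta))$ iterations and $\tilde O(\log N/(\varepsilon^2\Delta^2))$ examples. Later algorithms need only $O(\log N/(\varepsilon\gamma^2))$ examples, where $\gamma$ is the edge, but $\gamma^2$ can be as small as $\Theta(\Delta^2)$. We propose an adaptive smooth booster which, for constant confidence and $N\ge\log(1/\Delta)$, takes $O(\log(1/\varepsilon)/\Delta)$ iterations, draws $O(\log N/(\varepsilon\Delta))$ examples, and stores $O(\log N/\Delta)$ of them. We also prove matching lower bounds on the number of examples drawn and on the size of the final hypothesis.

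## 1 Introduction

When data are too large to be stored, a booster can read them as a stream and keep only the examples it finds informative. This is *boosting by filtering* [25, 11]. Its main costs are the number of iterations, the number of examples drawn, and the number of examples stored. *Smooth* boosters [7, 28, 13] suit this framework, because a distribution that never greatly exceeds the original one is cheap to sample. They also need good weak hypotheses only for such distributions, which is the source of their noise tolerance.

The quality of weak hypotheses is usually measured by the edge $\gamma$. The edge undervalues a hypothesis that is reliable on a small part of the data, such as one literal of a disjunction. Following InfoBoost [1], Hatano [15] introduced a finer measure, the *pseudo gain* $\Delta$, which is always at least $\gamma^2$ and can be of order $\gamma$. For a set of $N$ weak hypotheses, his filtering algorithm takes $O(1/(\varepsilon\Delta))$ iterations, draws $\tilde O(\log N/(\varepsilon^2\Delta^2))$ examples, and stores $\tilde O(\log N/\Delta)$ of them [15, Theorem 4].

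Subsequent progress has been in terms of the edge. Barak, Hardt and Kale [2] obtained $O(\log(1/\varepsilon)/\gamma^2)$ iterations with smoothness $O(1/\varepsilon)$ by Bregman projections. Larsen and Ritzert [18] proved the optimal sample bound $O((d/\gamma^2+\log(1/\delta))/\varepsilon)$ for weak hypotheses of VC dimension $d$ and confidence $1-\delta$. Da Cunha, Larsen and Zou [6] refined it for structured classes. These sample-optimal boosters store the whole sample.

Among online methods, Winnow [20] with Littlestone's conversion [21] attains the same sample bound with $\log N$ in place of $d$, and does better for special targets such as disjunctions. The online boosters of Beygelzimer, Kale and Luo [3] and of Noarov and Roth [22] also have the rate $1/(\varepsilon\gamma^2)$. The latter is closest to our work. It uses one online weak learner and a smooth weak learning assumption, but it does not build a vote of few weak hypotheses. When $\Delta=\Theta(\gamma)$, all these general bounds are quadratic in $1/\Delta$ in the worst case.

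In this paper we propose *BlockBoost*. Apart from confidence terms and an additive $\log\log(1/\Delta)$ next to $\log N$, it compares with earlier algorithms as follows.

| | weak hypotheses combined | examples drawn | examples stored |
|---|---|---|---|
| GiniBoost [15] | $O\big(\frac1{\varepsilon\Delta}\big)$ | $\tilde O\big(\frac{\log N}{\varepsilon^2\Delta^2}\big)$ | $\tilde O\big(\frac{\log N}{\Delta}\big)$ |
| Bagged AdaBoost (see [6]) | $\tilde O\big(\frac1{\gamma^2}\big)$ | $O\big(\frac{\log N}{\varepsilon\gamma^2}\big)$ | $O\big(\frac{\log N}{\varepsilon\gamma^2}\big)$ |
| BlockBoost | $O\big(\frac{\log(1/\varepsilon)}{\Delta}\big)$ | $O\big(\frac{\log N}{\varepsilon\Delta}\big)$ | $O\big(\frac{\log N}{\Delta}\big)$ |
| Lower bounds (Theorem 4) | $\Omega\big(\frac{\log(1/\varepsilon)}{\Delta}\big)$ | $\Omega\big(\frac{\log N}{\varepsilon\Delta}\big)$ | |

BlockBoost does not know $\Delta$. It needs the pseudo gain only on $(1+\kappa)/\varepsilon$-smooth distributions, for any fixed $\kappa>0$. To our knowledge, no earlier booster has a sample bound linear in $1/\Delta$.

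There are two ideas. First, the filter reads a *block* of $\Theta(1/\varepsilon)$ examples and lets them compete for acceptance. This gives AdaBoost's rate together with smoothness, and there is no projection or threshold to estimate. Second, accepted examples are kept across iterations, so the cost of locating good weak hypotheses is paid once. A single supermartingale accounts for both.

## 2 Preliminaries

### 2.1 Learning Model

Let $\mathcal X$ be a countable instance space and let $D$ be an unknown distribution over examples $z=(x,y)\in\mathcal X\times\{-1,+1\}$. Each call of the oracle EX returns an independent example from $D$. The PAC model is the case where $y=f(x)$ for a target function $f$.

For $H:\mathcal X\to\mathbb R$, let $\mathrm{err}(H)=\Pr_D\{yH(x)\le0\}$, which bounds the error of $\mathrm{sign}(H)$. Given $\varepsilon,\delta\in(0,1/2]$, the learner must output $H$ with $\mathrm{err}(H)\le\varepsilon$ with probability at least $1-\delta$. For a measure $\nu$ and a function $u$ on examples, we write $\nu[u]=\sum_z\nu(z)u(z)$.

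### 2.2 Boosting Approach

As in [15], the booster is given a finite set $\mathcal W$ of $N\ge2$ hypotheses $h:\mathcal X\to\{-1,+1\}$ and may evaluate all of them on an example. An *iteration* adds one weak hypothesis to a vote, with a coefficient that depends on its prediction. The *space complexity* is the number of examples stored.

**Definition 1** A distribution $P$ is *$\lambda$-smooth* if $P(z)\le\lambda D(z)$ for all $z$.

**Definition 2 ([15])** The *pseudo gain* of $h$ under $P$ is
$$\Delta_P(h)=\sum_{b=\pm1}\Pr_P\{h(x)=b\}\;E_P[y\mid h(x)=b]^2,$$
where a branch of probability zero contributes zero. Let $\Delta(P)=\max_{h\in\mathcal W}\Delta_P(h)$.

By Jensen's inequality, $\Delta_P(h)$ is at least the square of the *edge* $E_P[yh(x)]$. It is also at least $E_P[y]^2$.

### 2.3 Our Assumption and Technical Goal

Fix a constant $\kappa\in(0,1]$ and let $\lambda=(1+\kappa)/\varepsilon$. Constants hidden in $O(\cdot)$ depend only on $\kappa$.

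**Assumption A** There is an unknown $\Delta\in(0,1]$ such that $\Delta(P)\ge\Delta$ for every $\lambda$-smooth $P$.

The assumption in [15], that every distribution admits a hypothesis of edge $\gamma$, implies Assumption A with some $\Delta\ge\gamma^2$. We put
$$L=\ln N+\ln\ln(4/\Delta),\qquad k^*=\lceil\log_2(1/\Delta)\rceil .$$
Our goal is a smooth booster that draws about $L/(\varepsilon\Delta)$ examples and takes about $\log(1/\varepsilon)/\Delta$ iterations.

## 3 Boosting by Filtering

### 3.1 Derivation

We begin with the loss function. Let $\eta=\kappa/10$ and $K=\lceil\eta/\varepsilon\rceil$. For a bounded function $H$, define
$$\Phi(H)=E\,\ln\Big(1+\frac1\eta\sum_{i=1}^Ke^{-y_iH(x_i)}\Big),$$
where the block $z_1,\dots,z_K$ consists of independent examples from $D$. Then $\Phi\ge0$, and
$$\Phi_0:=\Phi(0)=\ln(1+K/\eta)=O(\log(1/\varepsilon)).$$
With $K=\eta=1$, this expression would be the logistic loss of FilterBoost [4]. Averaging a robust loss over random batches is also a known device in distributionally robust optimization [19].

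The gradient of $\Phi$ suggests a filter, which is a form of importance resampling [24] with an option to reject. The procedure $\mathrm{BlockEX}(H)$ draws a block and returns $z_i$ with probability
$$q_i=\frac{e^{-y_iH(x_i)}}{\eta+\sum_{j=1}^Ke^{-y_jH(x_j)}}.$$
With the remaining probability it returns nothing. The implementation in Figure 1 holds only two examples at a time, and its selection probabilities telescope to $q_i$.

Let $\nu_H(z)$ be the probability that $z$ is returned, and let $\mu_H=\sum_z\nu_H(z)$. We call $H$ *accurate* if $\mathrm{err}(H)\le(1-\eta)\varepsilon$.

**Proposition 1** (i) $\nu_H(z)\le KD(z)$ for all $z$. (ii) If $H$ is not accurate, then $\mu_H\ge(1+\eta)K/\lambda$. In that case the distribution $\nu_H/\mu_H$ of an accepted example is $\lambda$-smooth.

*Proof.* An example can be returned only if it occurs in the block, which gives (i).

For (ii), let $\varepsilon'=(1-\eta)\varepsilon$. Since $(K-1)\varepsilon'\le\eta$, the block contains an example with $yH(x)\le0$ with probability at least
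$$1-(1-\varepsilon')^K\ge K\varepsilon'-\tbinom K2\varepsilon'^2\ge K\varepsilon'(1-\eta/2).$$
For such a block, $\sum_iq_i\ge1/(1+\eta)$. Using $\varepsilon=(1+10\eta)/\lambda$ and $\eta\le1/10$, we get
$$\mu_H\ge\frac K\lambda\cdot\frac{(1+10\eta)(1-3\eta/2)}{1+\eta}\ge\frac K\lambda\cdot\frac{1+7\eta}{1+\eta}\ge(1+\eta)\frac K\lambda.\qquad\square$$

Note that $K/\lambda\ge\eta/2$. So a constant fraction of the blocks is accepted until $H$ becomes accurate.

Next we bound the change of the loss. For a bounded $g:\mathcal X\to\mathbb R$, let
$$u_g(z)=1-e^{-yg(x)}.$$

**Lemma 1** $\;e^{\Phi(H+g)-\Phi(H)}\le1-\nu_H[u_g]$.

*Proof.* For a fixed block, replacing $H$ by $H+g$ multiplies the argument of the logarithm by $1-\sum_iq_iu_g(z_i)$. Hence, by Jensen's inequality,
$$\Phi(H+g)-\Phi(H)=E\ln\Big(1-\sum_iq_iu_g(z_i)\Big)\le\ln\big(1-\nu_H[u_g]\big).\qquad\square$$

The functions we add are single branches of weak hypotheses, that is, abstaining hypotheses in the sense of [27]. For an integer $k\ge0$, let $\mathcal G_k$ be the list of *rules*
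$$g(x)=a\cdot\mathbf 1[h(x)=b],\qquad h\in\mathcal W,\quad b=\pm1,\quad a\in\{\pm2^{-j}:3\le j\le k+4\}.$$
It has $4(k+2)N$ entries, so $\ln|\mathcal G_k|=O(L)$ for $k\le k^*$. By Lemma 5 in the Appendix, every rule satisfies $|u_g|<1$ and
$$v_g(z):=\frac{u_g(z)}{1+u_g(z)}\ \ge\ yg(x)-4g(x)^2.\tag{1}$$

**Lemma 2** If $\Delta(P)\ge2^{-k}$, then $P[v_g]\ge2^{-k}/64$ for some $g\in\mathcal G_k$.

*Proof.* Some branch $\{h(x)=b\}$ has probability $\pi$ and conditional label mean $c$ with $\pi c^2\ge2^{-k-1}$. In particular, $2^{-k-1}\le|c|\le1$. Choose $a$ with the sign of $c$ so that $|a|$ is the power of two in $(|c|/16,|c|/8]$. Then $2^{-k-5}<|a|\le1/8$, so the corresponding rule $g$ belongs to $\mathcal G_k$. By (1),
$$P[v_g]\ge\pi(ac-4a^2)\ge\pi ac/2\ge\pi c^2/32\ge2^{-k}/64.\qquad\square$$

It remains to choose the rules. Given the list $S$ of examples accepted so far, we define
$$w(g)=\prod_{z\in S}(1+u_g(z)),\qquad Z=\sum_{g\in\mathcal G_k}w(g),\qquad Q(g)=w(g)/Z,\tag{2}$$
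and draw a rule from $Q$. This is the Prod update of [5], with a grid of coefficients playing the role of the learning rates in [16].

For intuition, $\ln w(g)$ equals $\sum_{z\in S}(yg(x)-g(x)^2)$ up to third-order terms. The maximum of this sum over real $a$ is $|S|/4$ times the branch's contribution to the empirical pseudo gain. Thus $Q$ is a soft version of the Gini criterion.

### 3.2 Our Algorithm

BlockBoost is described in Figure 1. Stage $k$ works with the guess $2^{-k}$ for $\Delta$, and interleaves iterations and filtering steps at random. When the vote reaches $T$ rules it is reset, but the accepted examples are kept. The resets make the size of the output independent of $\delta$.

```
BlockBoost(ε, δ, W)
  ℓ ← ln(12/δ);  R ← ⌈2ℓ/η⌉;  C ← 700/η;
  for k = 0, 1, 2, ... do
     if Test(Stage(k), δ/(2(k+1)(k+2))) returns H then output H and halt;

Stage(k)
  θ ← 2^(−k);  A ← Φ_0 + ℓ;  B ← ln|G_k| + ℓ;  p ← A/(A+B);
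  n ← ⌈C(A+B)/θ⌉;  T ← ⌈4CΦ_0/θ⌉;  H ← 0;  S ← empty list;
  draw R times independently and uniformly from {0, ..., n−1};
  for s = 0, ..., n−1 do
     if s is one of these times then record H as a candidate;
     with probability p                              (iteration)
        draw g from Q as in (2);  H ← H + g;
        if H now has T rules then H ← 0;             (reset)
     otherwise                                       (filtering step)
        if BlockEX(H) returns z then append z to S;
  return the candidates;

BlockEX(H)
  sum ← η;  out ← nothing;
  repeat K times
     (x,y) ← EX;  ω ← exp(−yH(x));  sum ← sum + ω;
     with probability ω/sum set out ← (x,y);
  return out;

Test(candidates, δ')
  m ← ⌈14 ln(R/δ')/(η²ε)⌉;
  read m new examples, counting for each candidate H those with yH(x) ≤ 0;
  return a candidate with count at most (1−η/2)εm, if there is one;
```

**Fig. 1.** BlockBoost

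We first check the test.

**Lemma 3** Given at most $R$ candidates, with probability at least $1-\delta'$, Test does not return a candidate of error greater than $\varepsilon$, and it returns some candidate if an accurate one exists.

*Proof.* By the Chernoff bound, a candidate of error greater than $\varepsilon$ passes with probability at most $e^{-\eta^2\varepsilon m/8}$. Since $(1+\eta/2)(1-\eta)\le1-\eta/2$, an accurate candidate fails with probability at most $e^{-\eta^2(1-\eta)\varepsilon m/12}$. Both bounds are at most $e^{-\eta^2\varepsilon m/14}\le\delta'/R$, and a union bound completes the proof. $\square$

Now we analyze one stage. Let $H_s,w_s,Z_s,Q_s$ denote the values after $s$ steps, and let $\nu_s=\nu_{H_s}$. Define
$$\bar\nu=\frac1n\sum_{s=0}^{n-1}\nu_s,\qquad\bar\mu=\sum_z\bar\nu(z),\qquad\bar P=\bar\nu/\bar\mu.$$
The proof treats boosting as a game [12] in which both players update by sampling. Coupling their potentials so that the expected changes cancel is an idea from randomized solvers for matrix games and packing problems [14, 17]. The conclusion has the form of a hard-core alternative, as in [2, 22].

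**Lemma 4** Fix any $k$. With probability at least $1-4e^{-\ell}$, either $\mathrm{Stage}(k)$ returns an accurate candidate, or $\bar P$ is $\lambda$-smooth and $\Delta(\bar P)<2^{-k}$.

*Proof.* **Resets.** Let $r_s$ be the number of resets in the first $s$ steps. The number of iterations is binomial with mean $np$, where $3\ell\le np\le2CA/\theta$. It exceeds $2np$ with probability at most $e^{-np/3}\le e^{-\ell}$. Outside this event,
$$r_n\Phi_0\le2np\,\Phi_0/T\le A.\tag{3}$$

**Upper bound on the weights.** Let $\alpha=\ell/A$ and $\beta=\ell/B$. Then $\alpha,\beta\in(0,1]$ and $p\alpha=(1-p)\beta$. We claim that
$$X_s=\exp\big(\alpha(\Phi(H_s)-r_s\Phi_0)\big)\,Z_s^{\beta}$$
is a supermartingale. Condition on the first $s$ steps and put $\rho=E_{g\sim Q_s}\nu_s[u_g]$. We use the inequality $(1+t)^c\le1+ct$ for $t\ge-1$ and $c\in(0,1]$.

Suppose the next step is an iteration. Then $Z$ does not change. A reset cannot increase $X$, because it replaces $\Phi(H_s+g)-r_s\Phi_0$ by $-r_s\Phi_0$. So by Lemma 1, the expectation of $X_{s+1}/X_s$ is at most
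$$E_{g\sim Q_s}(1-\nu_s[u_g])^\alpha\le1-\alpha\rho .$$

Suppose the next step is a filtering step. Then only $Z$ changes. It is multiplied by $1+E_{g\sim Q_s}u_g(z)$ if $z$ is returned, and by $1$ if nothing is returned. So the expectation of $X_{s+1}/X_s$ is at most $1+\beta\rho$.

Since $p(1-\alpha\rho)+(1-p)(1+\beta\rho)=1$, the claim follows. We have $X_0=\exp(\alpha\Phi_0+\beta\ln|\mathcal G_k|)\le e^{2\ell}$. By Markov's inequality, $X_n\le e^{3\ell}$ except with probability $e^{-\ell}$. Together with $\Phi\ge0$ and (3), this gives $\beta\ln Z_n\le3\ell+\alpha A=4\ell$, that is,
$$\ln Z_n\le4B.\tag{4}$$

**Lower bound on the weights.** Fix $g\in\mathcal G_k$. Since $1/(1+u_g)=1-v_g$, the conditional expectation of $w_s(g)/w_{s+1}(g)$ is
$$1-(1-p)\nu_s[v_g]\le e^{-(1-p)\nu_s[v_g]}.$$
Therefore
$$Y_s(g)=\frac1{w_s(g)}\exp\Big((1-p)\sum_{i<s}\nu_i[v_g]\Big)$$
is a supermartingale with $Y_0(g)=1$. By Markov's inequality and a union bound, except with probability $e^{-\ell}$ we have $Y_n(g)\le|\mathcal G_k|e^\ell=e^B$ for all $g$. As $w_n(g)\le Z_n$, inequality (4) yields $(1-p)n\,\bar\nu[v_g]\le5B$. Since $(1-p)n\ge CB/\theta$,
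$$\bar\nu[v_g]\le5\theta/C\qquad\text{for all }g\in\mathcal G_k.\tag{5}$$

**The alternative.** Suppose $\bar\mu\ge K/\lambda$. Then $\bar P$ is $\lambda$-smooth by Proposition 1(i). Moreover $\bar\mu\ge\eta/2$, so (5) gives $\bar P[v_g]\le10\theta/(C\eta)=\theta/70$ for all $g$. By Lemma 2, $\Delta(\bar P)<\theta$.

Suppose instead that $\bar\mu<K/\lambda$. By Proposition 1(ii), at most a fraction $1/(1+\eta)$ of $H_0,\dots,H_{n-1}$ are not accurate. So at least a fraction $\eta/2$ are accurate. The recorded times are independent of this sequence. Hence they all miss the accurate votes with conditional probability at most $(1-\eta/2)^R\le e^{-\ell}$.

We have excluded four events, each of probability at most $e^{-\ell}$. $\square$

We can now prove our main result.

**Theorem 2** Under Assumption A, with probability at least $1-\delta$,

(i) BlockBoost outputs a sum $H$ of $O(\log(1/\varepsilon)/\Delta)$ rules with $\mathrm{err}(H)\le\varepsilon$,

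(ii) the total number of iterations, including those of discarded votes, is
$$O\left(\frac{\log\frac1\varepsilon+\log\frac1\delta}{\Delta}\right),$$

(iii) the number of calls of EX is
$$O\left(\frac{\log N+\log\frac1\delta+\log\log\frac4\Delta}{\varepsilon\Delta}\right),\ \text{and}$$

(iv) the space complexity is
$$O\left(\frac{\log N+\log\frac1\delta+\log\log\frac4\Delta}{\Delta}\right).$$

Moreover, whenever the current vote has error greater than $\varepsilon$, the distribution of an accepted example is $(1+\kappa)/\varepsilon$-smooth.

*Proof.* The last statement is Proposition 1. For the others, imagine that stages $0,\dots,k^*$ and their tests are all executed, even if the algorithm halts earlier.

The conclusion of Lemma 3 holds for all the tests except with probability $\sum_k\delta/(2(k+1)(k+2))\le\delta/2$. Since $2^{-k^*}\le\Delta$, Assumption A rules out the second alternative of Lemma 4 in stage $k^*$. So, except with probability $4e^{-\ell}$, that stage produces an accurate candidate. Then the algorithm halts by stage $k^*$, and its output has error at most $\varepsilon$. The output has at most $\lceil4C\Phi_02^{k^*}\rceil$ rules, and $2^{k^*}\le2/\Delta$. This proves (i).

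The total number of iterations in these stages is a sum of independent Bernoulli variables, and so is the total number of filtering steps. Stage $k$ contributes at most $2CA2^k$ and $2CB2^k$ to their means. So the means are $O((\Phi_0+\ell)/\Delta)$ and $O((L+\ell)/\Delta)$, respectively. Both means are at least $3\ell$, so each total exceeds twice its mean with probability at most $e^{-\ell}$. This proves (ii). It also proves (iv), because a filtering step adds at most one example to $S$ and Test only keeps counts.

A filtering step calls EX $K=O(1/\varepsilon)$ times. The test after stage $k$ calls it $O((\ell+k)/\varepsilon)$ times, which sums to $O(\ell/(\varepsilon\Delta))$. This proves (iii). The total failure probability is at most $\delta/2+6e^{-\ell}=\delta$. $\square$

**Remark.** We compare Theorem 2 with Theorem 4 of [15]. Bound (iii) is smaller by a factor of order at least $\frac1{\varepsilon\Delta}\log\frac1{\varepsilon\Delta\delta}$, and bound (iv) no longer depends on $\varepsilon$. In the size of the final hypothesis, $1/\varepsilon$ is replaced by $\log(1/\varepsilon)$ for every $\delta$. The total in (ii) improves on $O(1/(\varepsilon\Delta))$ unless $\delta$ is exponentially small in $1/\varepsilon$. If the weights (2) are maintained in a table, a step costs $O(|\mathcal G_k|)$ operations and each example drawn costs $O(RT)$ more. So BlockBoost uses $\tilde O(N/\Delta+1/(\varepsilon\Delta^2))$ arithmetic operations and evaluations of weak hypotheses.

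In [15], $\Delta$ need only bound the pseudo gains met during the run. Our analysis has a corresponding form. Replace $\ell$ in stage $k$ by $\ell+\ln((k+1)(k+2))$, and adjust $R$ accordingly. Then Lemma 4 and the bounds on the numbers of steps hold in all stages at once. Each stage $k$ that fails to halt has generated a $\lambda$-smooth $\bar P$ with $\Delta(\bar P)<2^{-k}$. So Theorem 2 holds with $\Delta$ equal to the least of these gains, at the price of a term $\log\log(4/\Delta)$ in the numerator of (ii).

## 4 Improvement on Sampling

In Theorem 2(iii), the term $\log(1/\delta)$ is divided by $\Delta$. In this section we remove that factor under a stronger assumption, which, like the one in [15], covers all distributions.

**Assumption B** Labels are given by a target $f$, and $\Delta(P)\ge\Delta$ for every distribution $P$ over examples $(x,f(x))$.

We use the weights (2) conservatively, in the manner of Winnow [20]. We then convert the result to a PAC learner along the lines of [21], and sample a short vote as in [26].

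The *state* of the procedure is a pair $(k,S)$, initially $k=0$ with $S$ empty. It determines $Q$ by (2). An example $z$ is *hard* for the state if
$$E_{g\sim Q}\,u_g(z)<2^{-k}/128.$$
When the procedure reads a hard example, it appends it to $S$. If this makes $|S|>128\cdot2^k\ln|\mathcal G_k|$, it increases $k$ by one and empties $S$. Other examples are discarded. A *vote drawn from the state* is a sum of $\lceil128\cdot2^k\ln(8/\varepsilon)\rceil$ independent draws from $Q$.

Let $\ell$, $R$ and Test be as in Figure 1, with $\kappa=1$. In phase $i=0,1,\dots$, the procedure continues from its current state and reads $n_i=\lceil32\cdot2^i\ell/\varepsilon\rceil$ examples. It chooses $R$ of these positions independently and uniformly. For each choice, it draws a vote from the state just before that position. It gives these candidates to Test with $\delta'=\delta/(2(i+1)(i+2))$, and halts if one is returned.

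**Theorem 3** Under Assumption B, with probability at least $1-\delta$, this procedure outputs a sum $H$ of $O(\log(1/\varepsilon)/\Delta)$ rules with $\mathrm{err}(H)\le\varepsilon$. It stores $O(L/\Delta)$ examples, and the number of calls of EX is
$$O\left(\frac1\varepsilon\Big(\frac L\Delta+\log\frac1\delta\Big)\right).$$

*Proof.* We first show that $k$ never exceeds $k^*$. Suppose $k=k^*$ and an example has just been appended. Put $\theta=2^{-k}$. Each hard example multiplies $Z$ by less than $1+\theta/128$, so
$$\ln Z\le\ln|\mathcal G_k|+|S|\theta/128.$$
Apply Lemma 2 to the empirical distribution of $S$. Since $\ln(1+u_g)\ge v_g$, some $g$ has $\ln w(g)\ge|S|\theta/64$. As $w(g)\le Z$, we get $|S|\le128\ln|\mathcal G_k|/\theta$, so $k$ is not increased.

Hence the number of hard examples in the entire run is at most
$$M=\sum_{k\le k^*}\big(128\cdot2^k\ln|\mathcal G_k|+1\big)=O(L/\Delta).$$
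The bounds on the space and on the size of the vote follow.

Consider a state whose hard examples have probability $q$ under $D$, and a vote $H$ of $t$ rules drawn from it. If $z$ is not hard, then
$$\Pr_H\{yH(x)\le0\}\le E_H\,e^{-yH(x)}=\big(1-E_{g\sim Q}u_g(z)\big)^t\le\varepsilon/8.$$
Thus $E_H\,\mathrm{err}(H)\le q+\varepsilon/8$.

Let $i$ be the first phase with $2^i\ell\ge M$, and suppose it is reached. Let $I_s$ indicate that its $s$-th example is hard, and let $q_s$ be the conditional probability of this event given the past. The conditional expectation of $e^{-I_s}$ is $1-(1-1/e)q_s\le e^{-q_s/2}$. So $\exp(\sum_s(q_s/2-I_s))$ has expectation at most one. Except with probability $e^{-\ell}$, we obtain
$$\sum_sq_s\le2(M+\ell)\le4\cdot2^i\ell\le\varepsilon n_i/8.$$
Given a sequence of examples satisfying this bound, the candidates are independent and each has expected error at most $\varepsilon/4$. So each has error at most $\varepsilon/2$, and is therefore accurate, with probability at least $1/2$. The probability that none is accurate is at most $2^{-R}\le e^{-\ell}$.

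By Lemma 3, with probability at least $1-\delta/2-2e^{-\ell}\ge1-\delta$ the procedure halts by phase $i$ with error at most $\varepsilon$. Phase $j$ and its test use $O(2^j\ell/\varepsilon)$ examples. The total is $O(2^i\ell/\varepsilon)=O((M+\ell)/\varepsilon)$. $\square$

## 5 Lower Bounds

The following bounds hold under Assumption B, and hence also under Assumption A. They apply to all learners. The two constructions are standard: disjunctions as in [20] (see also [6]), and independent noisy copies of the label as in [11]. What we check here is their pseudo gain.

We use the theorem of Ehrenfeucht, Haussler, Kearns and Valiant [8]: for $\varepsilon\le1/8$ and $\delta\le1/100$, PAC learning a class of VC dimension $V\ge2$ requires $\Omega((V+\log(1/\delta))/\varepsilon)$ examples.

**Theorem 4** Let $\Delta\le1/16$, $\varepsilon\le1/64$ and $\delta\le1/100$.

(i) For every $N\ge\Delta^{-2}$, there is a set $\mathcal W$ of at most $N$ hypotheses for which learning under Assumption B requires
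$$\Omega\left(\frac1\varepsilon\Big(\frac{\log N}\Delta+\log\frac1\delta\Big)\right)$$
examples.

(ii) For every $N\ge2\ln(1/\varepsilon)/\Delta$, there are $\mathcal W$, $f$ and $D$ satisfying Assumption B, with $|\mathcal W|=N$, such that any function of $t$ weak hypotheses with error at most $\varepsilon$ has $t\ge\ln(1/\varepsilon)/(16\Delta)$.

*Proof.* (i) Let $r=\lfloor1/(4\Delta)\rfloor\ge1/(8\Delta)$ and $d=\lfloor\log_2(N/r)\rfloor\ge\frac12\log_2N$. Let $\mathcal X$ be a grid with $r$ rows of $d$ points. Let $\mathcal W$ consist of the constant $+1$ and all functions whose positive set lies within one row. Then $|\mathcal W|=r(2^d-1)+2\le N$.

Take any $f:\mathcal X\to\{-1,+1\}$ and any $P$ labeled by $f$. If $\Pr_P\{y=+1\}\le1/4$, then $\Delta(P)\ge E_P[y]^2\ge1/4$. Otherwise, the positive points of some row have probability at least $1/(4r)$. They form a branch of a weak hypothesis with conditional label mean $1$, so $\Delta(P)\ge1/(4r)\ge\Delta$.

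Thus every $f$ satisfies Assumption B. The class of all targets has VC dimension $rd\ge\log_2N/(16\Delta)$, and [8] applies.

(ii) Let $\sigma=2\sqrt\Delta\le1/2$. Define $D'$ as follows. The label $y$ is uniform, and given $y$, the coordinates $x_1,\dots,x_N\in\{-1,+1\}$ are independent with mean $\sigma y$. Let $D$ be $D'$ conditioned on $y\sum_ix_i\ge N\sqrt\Delta$. By Hoeffding's inequality, this condition fails with probability at most $e^{-N\Delta/2}\le\varepsilon$.

Let $\mathcal X=\{x:|\sum_ix_i|\ge N\sqrt\Delta\}$, let $f$ be the majority function, and let $\mathcal W$ consist of the coordinates. Under any $P$ labeled by $f$, the average edge of the coordinates is at least $\sqrt\Delta$. So Assumption B holds.

A function of $t$ coordinates with error at most $\varepsilon$ under $D$ has error at most $2\varepsilon$ under $D'$. Let $P_+$ and $P_-$ be the laws of these coordinates under $D'$ given $y=+1$ and $y=-1$. By the formula for the Bayes error and the Cauchy–Schwarz inequality,
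$$2\varepsilon\ge\frac12\sum\min(P_+,P_-)\ge\frac14\Big(\sum\sqrt{P_+P_-}\Big)^2=\frac14(1-\sigma^2)^t\ge\frac14e^{-8\Delta t}.$$
Hence $t\ge\ln(1/(8\varepsilon))/(8\Delta)\ge\ln(1/\varepsilon)/(16\Delta)$. $\square$

For $N\ge\Delta^{-2}$ we have $L=O(\log N)$, which gives the following.

**Corollary 5** In the range of Theorem 4(i), the worst-case sample complexity under Assumption B is
$$\Theta\left(\frac1\varepsilon\Big(\frac{\log N}{\Delta}+\log\frac1\delta\Big)\right).$$
If $\delta\ge N^{-O(1)}$, BlockBoost attains this bound under Assumption A alone.

**Remark.** The edge and the pseudo gain have the same order in the construction of (i). If $f$ takes both values in every row, consider the uniform distribution on one positive and one negative point from each row. No weak hypothesis has edge above $1/r\le8\Delta$ under it. On such instances the bound $\log N/(\varepsilon\gamma^2)$ exceeds ours by a factor $\Omega(1/\Delta)$.

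## 6 Summary and Future Work

We have given an adaptive smooth booster for the filtering framework whose sample size and final hypothesis have the optimal dependence on the accuracy and the pseudo gain. The number of examples it stores is independent of the accuracy.

Like the selection procedure of [15], BlockBoost evaluates every member of $\mathcal W$ on the accepted examples. We do not know whether the same bounds are possible when $\mathcal W$ is accessible only through an optimization oracle. Infinite classes are another direction. There $\log N$ cannot simply be replaced by the VC dimension $d$: unions of $r$ hypotheses have pseudo gain $\Omega(1/r)$ by the argument of Theorem 4(i), and they can have VC dimension $\Omega(dr\log r)$ [9]. Finally, we have not optimized constants, and an experimental comparison with AdaBoost [10] and other smooth boosters [23] remains to be done.

## Appendix

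**Lemma 5** Let $|t|\le1/8$ and $u=1-e^{-t}$. Then $|u|\le9/64$ and $u/(1+u)\ge t-4t^2$.

*Proof.* From $1-t\le e^{-t}\le1-t+t^2$ we get $t-t^2\le u\le t$. So $|u|\le9|t|/8\le9/64$, and
$$\frac u{1+u}=u-\frac{u^2}{1+u}\ge t-t^2-\frac{81}{64}\cdot\frac{64}{55}\,t^2\ge t-4t^2.\qquad\square$$
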